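# PROJECTION ESTIMATES OF EXTREME-VALUE COPULAS BEYOND THE ROOT-$n$ RATE

Claude

*Autonomous unpublished manuscript*

Consider an independent sample, in fixed dimension, from a distribution with unknown continuous margins and an extreme-value copula. For a group of variables that are not perfectly dependent, let $m$ be the smallest number of tail-dependent subgroups into which it can be split. We prove that the local minimax rate for the tail dependence coefficient of the group is $n^{-1/2}$ if $m=1$, $(n\log n)^{-1/2}$ if $m=2$, and $n^{-1+1/m}$ if $m\ge3$. This holds at every extreme-value copula, smooth or not. A single rank-based projection estimator, itself an extreme-value copula, attains these rates for all groups at once. For $m\ge2$ we identify the least favourable limit experiment, which is Gaussian or Poisson, and for $m=2$ we find the exact minimax constant. At independence, our estimator of the Pickands dependence function has mean integrated squared error $O(1/(n\log n))$, so the usual root-$n$ estimators have efficiency zero there.

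*AMS subject classifications:* Primary 62G32, 62G05; secondary 62C20, 62G10, 62G20.

*Keywords:* asymptotic independence, extreme-value copula, limit experiment, local minimax risk, Pickands dependence function, projection, ranks.

## 1 INTRODUCTION

How precisely can we learn that several variables are never, or almost never, extreme together? For extreme-value copulas, this is a question about the boundary of a convex parameter set, the set of Pickands dependence functions.

Fils-Villetard, Guillou and Segers [6] project an initial estimator onto this set in $L^2$. They show that its root-$n$ limit process is then projected onto the tangent cone. Nothing is gained asymptotically if the true function has a second derivative bounded away from zero. At independence the cone is small, and this is where their simulations show the largest gain. That gain is still only a constant factor. How much can be gained on the boundary by any method at all?

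We answer this question for the tail dependence coefficients $\chi_J$ of all groups of variables $J$, and for the whole Pickands function near independence. Let $m$ be the least number of blocks in a partition of $J$ whose blocks all have a positive tail dependence coefficient. At every extreme-value copula with $\chi_J<1$, and with unknown margins, the local minimax rate for $\chi_J$ is

$$
r_n(m)=\begin{cases} n^{-1/2}, & m=1,\\ (n\log n)^{-1/2}, & m=2,\\ n^{-1+1/m}, & m\ge3.\end{cases}\tag{1.1}
$$

One rank-based estimator attains (1.1) for all $J$ without knowing $m$. Its risk bound holds for every sample size and every law in the model, and is never worse than root-$n$. The fast rates are therefore not superefficiency of the Hodges type. They come with confidence intervals that are valid over the whole model and have the optimal order of length wherever $\chi_J<1$.

The mechanism is the following. An extreme-value vector is the componentwise extreme of a Poisson process of "storms". All variables in $J$ exceed a level of tail probability $t$ either through one storm, with probability about $\chi_Jt$, or through a coincidence of several storms. If $\chi_J=0$, coincidences have probability of order $t^m$, so a small positive $\chi_J$ would stand out far in the tail. For the lower bound, we glue $m$ storms into one, in such a way that the new storm looks like a coincidence.

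The nonparametric theory of Pickands functions has been developed on the root-$n$ scale [15, 4, 7, 3, 1], as has the multivariate projection method [9]. Like the estimators of Bücher, Dette and Volgushev [3], ours averages logarithms of empirical probabilities over levels. Our weights, however, depend on the group and the data, and may move into the tail as $n$ grows. Projection in a data-dependent norm is an idea of Mammen, Marron, Turlach and Wand [14].

The closest earlier work is parametric. Tawn [18] showed that the scores of the bivariate logistic and mixed models have infinite variance at independence and require the normalization $(n\log n)^{1/2}$. See [19] for multivariate families and [13, 16] for related tests. The number $1/m$ is the coefficient $\eta$ of Ledford and Tawn [13], and the law of coincidences is an instance of hidden regular variation [17]. Methods for finding tail-dependent groups, under the weaker assumption of a domain of attraction, are given in [8, 5]. To our knowledge, neither the classification (1.1) nor a locally uniform rate faster than root-$n$ was known in the nonparametric model.

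Some restrictions should be kept in mind. The copula is assumed to be exactly of extreme-value type, as in section 5 of [6]. For data that are only in a domain of attraction, bias may dominate the errors studied here. Constants depend on the dimension. The general lower bound uses the fact that the margins are unknown, and it can fail when they are known.

Section 2 defines the estimators and section 3 states the main theorems. Section 4 treats the Pickands function near independence, and section 5 treats confidence intervals and tests. The appendix contains the proofs.

## 2 THE ESTIMATORS

Fix $d\ge2$. Let $\mathcal P$ be the set of laws on $\mathbb R^d$ with continuous margins $F_j$ and an extreme-value copula. We observe $n$ independent copies of $\xi\sim P\in\mathcal P$. Put $X_j=-\log F_j(\xi_j)$, so that large observations correspond to small values of $X_j$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$.

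### 2.1 Tail dependence and storms

There is a measure $\mu$ on the unit simplex, with $\int w_j\,\mu(\mathrm dw)=1$ for all $j$, such that

$$
P(X_1>x_1,\dots,X_d>x_d)=e^{-\ell(x)},\qquad \ell(x)=\int\max_j(x_jw_j)\,\mu(\mathrm dw);\tag{2.1}
$$

see [15, 10]. Let $\mathcal L$ be the convex set of all such functions $\ell$. The Pickands function $A$ is the restriction of $\ell$ to the simplex.

For non-empty $J\subset\{1,\dots,d\}$, define

$$
\ell_J(x)=\int\max_{j\in J}(x_jw_j)\,\mathrm d\mu,\qquad R_J(x)=\int\min_{j\in J}(x_jw_j)\,\mathrm d\mu,\qquad \chi_J=R_J(\mathbf 1).
$$

Put $\ell_\emptyset=0$ and $\chi_\emptyset=1$. The tail dependence coefficient $\chi_J$ decreases as $J$ grows. It equals one for singletons and for perfectly dependent groups. By inclusion–exclusion,

$$
\ell_J=\sum_{\emptyset\ne K\subset J}(-1)^{|K|+1}R_K,\qquad R_J=\sum_{I\subset J}(-1)^{|I|+1}\ell_I.\tag{2.2}
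$$

Let $(\gamma,w)$ run through a Poisson process with intensity $\mathrm d\gamma\,\mu(\mathrm dw)$, $\gamma>0$. Call $z=(\gamma/w_1,\dots,\gamma/w_d)\in(0,\infty]^d$ a *storm*. Then $X$ is distributed as the componentwise minimum of the storms. Their intensity $\Lambda$ is homogeneous, $\Lambda(tB)=t\Lambda(B)$, and

$$
\Lambda\{z:z_j\le t\text{ for all }j\in J\}=t\chi_J.
$$

The joint tail probability of $J$ is

$$
q_J(t)=P\Big(\max_{j\in J}X_j\le t\Big)=\sum_{I\subset J}(-1)^{|I|}e^{-t\ell_I(\mathbf 1)},\tag{2.3}
$$

so that $q_J'(0)=\chi_J$. We compare it with the polynomial

$$
Q_J(t)=\sum_{\pi}t^{|\pi|}\prod_{K\in\pi}\chi_K,
$$

where $\pi$ runs through the partitions of $J$ and $|\pi|$ is the number of blocks. Set $q_\emptyset=Q_\emptyset=1$.

LEMMA 2.1. *Let $J\neq\emptyset$, $0<t\le2$ and $y\in[0,t]^d$. Then*

(i) *$\big|\sum_{I\subset J}(-1)^{|I|}\ell_I(y)^k\big|\le(2^dt)^k\max_{|\pi|\le k}\prod_{K\in\pi}\chi_K$ for all integers $k\ge1$;*

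(ii) *$\big|\sum_{I\subset J}(-1)^{|I|}e^{\pm\ell_I(y)}\big|\lesssim Q_J(t)$;*

(iii) *$q_J(t)\asymp Q_J(t)$.*

Let $m_J$ be the least number of blocks of a partition of $J$ with $\chi_K>0$ for every block $K$. Thus $1\le m_J\le|J|$, and $m_J\ge2$ exactly when $\chi_J=0$. For every partition $\pi$ of $J$,

$$
\max_{K\in\pi}m_K\le m_J\le\sum_{K\in\pi}m_K.\tag{2.4}
$$

Since $q_J$ is analytic, Lemma 2.1(iii) gives a constant $a_J>0$ such that

$$
q_J(t)=a_Jt^{m_J}+O(t^{m_J+1}),\qquad t\downarrow0.\tag{2.5}
$$

### 2.2 The initial estimator

Split the sample into a pilot of size $n_1=\lfloor n/2\rfloor$ and a main part. For $0<s\le1$, let $y_j(s)$ be the $k$-th smallest pilot value of $X_j$, where $k=\lceil n_1(1-e^{-s})\rceil$. Put $y_j(0)=0$.

For $x\in[0,1]^d$ and $0<t\le1$, let $\hat S_I(x;t)$ be the proportion of main observations with $X_j>y_j(tx_j)$ for all $j\in I$. Equations (2.1) and (2.2) suggest the estimate

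$$
\tilde R_J(x;t)=\frac1t\sum_{I\subset J}(-1)^{|I|}\log\max\{\hat S_I(x;t),e^{-3d}\}.\tag{2.6}
$$

We average over the levels $\mathcal T_n=\{1,\frac12,\frac14,\dots\}\cap[n^{-1/2},1]$. Let $N_J(t)$ count the pilot observations with $X_j\le y_j(t)$ for all $j\in J$, and put

$$
\omega_J(t)=\frac{n^2t^2}{1+N_J(t)},\qquad \hat{\mathcal I}_J=\sum_{t\in\mathcal T_n}\omega_J(t).
$$

The initial estimator $\tilde R_J(x)$ is $\hat{\mathcal I}_J^{-1}\sum_t\omega_J(t)\tilde R_J(x;t)$, truncated to $[0,1]$. Although the $X_j$ are not observed, the counts and proportions above depend only on the coordinatewise ranks of the data.

### 2.3 The projection estimator

The functions $\tilde R_J$ need not come from an element of $\mathcal L$. Their errors are also of different orders, so the norm used for the projection has to weight them accordingly.

Let $\nu$ be the sum of the uniform probability measure on the simplex and the unit mass at $\mathbf 1$, and write $\|\cdot\|$ for the norm of $L^2(\nu)$. Define

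$$
\hat\ell=\operatorname*{arg\,min}_{\ell'\in\mathcal L}\ \sum_{|J|\ge2}\hat{\mathcal I}_J\,\|R'_J-\tilde R_J\|^2,\tag{2.7}
$$

where $R'_J$ is obtained from $\ell'$ by (2.2). The map $\ell'\mapsto(R'_J)_J$ is affine and injective with compact image. Hence (2.7) is a Hilbert space projection and has a unique solution. Write $\hat A$, $\hat R_J$ and $\hat\chi_J$ for the quantities associated with $\hat\ell$.

All results remain valid if the minimum is restricted to measures $\mu$ on the grid of mesh $1/n$ in the simplex. Then (2.7) is a quadratic program, as in [6, 9].

### 2.4 Examples

*Independence.* Here $m_J=|J|$ and $a_J=1$. The rate (1.1) is $(n\log n)^{-1/2}$ for pairs, $n^{-2/3}$ for triples and $n^{-3/4}$ for quadruples.

*Independent clusters.* If $J$ is the disjoint union of $m$ mutually independent groups $K$, each with $\chi_K>0$, then $m_J=m$ and $a_J=\prod_K\chi_K$.

*Pairwise shocks.* Let $E_{12},E_{13},E_{23}$ be independent exponential variables of rate $1/2$, and let $X_j$ be the minimum of the two that carry the index $j$. Every pair has coefficient $1/2$, yet the triple has $\chi_J=0$, $m_J=2$ and $a_J=3/4$. Fast rates thus also occur far from independence.

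## 3 ASYMPTOTICS

From now on $|J|\ge2$.

### 3.1 Rates of convergence

The risk is controlled by the integral

$$
\mathcal I_{n,J}=\int_0^1\frac{n^2t}{1+nq_J(t)}\,\mathrm dt.
$$

THEOREM 3.1. *There is a constant $C_d$ such that, for every $P\in\mathcal P$, every $n\ge2$ and every $J$,*

$$
\mathrm E\|\hat R_J-R_J\|^2\le\frac{C_d}{\mathcal I_{n,J}},\qquad
\mathrm E\big[\hat{\mathcal I}_J\|\hat R_J-R_J\|^2\big]\le C_d,\qquad
\mathrm E\big[\hat{\mathcal I}_J^{-1}\big]\le\frac{C_d}{\mathcal I_{n,J}}.
$$

Note that $|\hat\chi_J-\chi_J|\le\|\hat R_J-R_J\|$. Lemma 2.1 gives $q_J(t)\lesssim\chi_Jt+t^2$, and hence

$$
\mathcal I_{n,J}\gtrsim n\int_0^1\frac{t\,\mathrm dt}{(\chi_J+n^{-1/2}+t)^2}\gtrsim n\log\Big(2+\frac1{\chi_J+n^{-1/2}}\Big).\tag{3.1}
$$

At a fixed $P$, equation (2.5) shows that $\mathcal I_{n,J}$ is of order $r_n(m_J)^{-2}$.

To discuss optimality, write $\mathsf H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$ and

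$$
\mathcal B_n(P,L)=\{P'\in\mathcal P:n\mathsf H^2(P,P')\le L\}.
$$

The local minimax risk is

$$
\mathcal R_n(P,L)=\inf_{\tilde\chi}\sup_{P'\in\mathcal B_n(P,L)}\mathrm E_{P'}\{\tilde\chi-\chi_J(P')\}^2.
$$

The infimum is over all estimators, including those tailored to $P$ and $L$. In the rest of this section, $m=m_J$, $a=a_J$ and $r_n=r_n(m)$ refer to the centre $P$.

THEOREM 3.2. *Let $P\in\mathcal P$ satisfy $\chi_J(P)<1$, and let $L>0$. There are $c,C>0$, depending on $P$ and $L$, such that for all large $n$,*

$$
cr_n^2\le\mathcal R_n(P,L)\le\sup_{P'\in\mathcal B_n(P,L)}\mathrm E_{P'}\{\hat\chi_J-\chi_J(P')\}^2\le Cr_n^2.
$$

*Moreover, $\mathcal B_n(P,L)$ then contains a law $P_n$ with $|\chi_J(P_n)-\chi_J(P)|\ge cr_n$.*

The lower bound needs unknown margins in general. Let $X_1$ and $X_3$ be independent and let $X_2=2\min(X_1,X_3)$. Under any law in $\mathcal B_n(P,L)$ with the same margins, this identity fails with probability at most $L/n$. Its two sides are exponential with rates $1$ and $1-\chi_{\{1,3\}}/2$, which forces $\chi_{\{1,3\}}=O(1/n)$.

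### 3.2 Limit experiments and limit distributions

For $m\ge2$, define an experiment $\mathcal E_{m,a}$ with parameter $h\ge0$:

- if $m=2$, one observes a normal variable with mean $h$ and variance $4a$;
- if $m\ge3$, one observes a Poisson process on $[0,\infty)$ whose mean count on $[0,t]$ is $at^m+ht$.

Convergence of experiments is meant as in [20], chapter 9.

THEOREM 3.3. *Let $P\in\mathcal P$ satisfy $\chi_J(P)=0$. There are laws $P_{n,h}\in\mathcal P$, $h\ge0$, with $P_{n,0}=P$, and a constant $C$ depending on $P$, such that*

$$
\chi_J(P_{n,h})/r_n\to h,\qquad \limsup_{n\to\infty} n\mathsf H^2(P_{n,h},P)\le C(h+h^2),
$$

*and the experiments $(P_{n,h}^{\otimes n}:h\ge0)$ converge to $\mathcal E_{m,a}$.*

These submodels are least favourable, in the sense that rank statistics reproduce $\mathcal E_{m,a}$ whatever the other parameters do locally. Call $(P_n)\subset\mathcal P$ a *local sequence* if $n\mathsf H^2(P_n,P)$ is bounded.

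For $m=2$, compute (2.6) with the smaller pilot size $n_1=\lceil n^{3/4}\rceil$ and put

$$
\check\chi_J=\frac2{\log n}\int_{n^{-1/2}}^1\tilde R_J(\mathbf 1;t)\,\frac{\mathrm dt}t.
$$

For $m\ge3$, rank each coordinate of the whole sample from the top. Let $n\hat T_i$ be the largest rank of observation $i$ over the coordinates in $J$.

THEOREM 3.4. *Let $P\in\mathcal P$ satisfy $\chi_J(P)=0$, and let the sample be drawn from a local sequence $(P_n)$.*

(i) *If $m=2$, then*

$$
\sqrt{n\log n}\,\{\check\chi_J-\chi_J(P_n)\}\rightsquigarrow N(0,4a),
$$

*with convergence of second moments. Furthermore,*

$$
\lim_{L\to\infty}\liminf_{n\to\infty}\ n\log n\,\mathcal R_n(P,L)=\lim_{L\to\infty}\limsup_{n\to\infty}\ n\log n\,\mathcal R_n(P,L)=4a.
$$

(ii) *If $m\ge3$ and $\chi_J(P_n)/r_n\to h$, then the point process $\{n^{1/m}\hat T_i:i\le n\}$ converges in distribution to the Poisson process with mean function $at^m+ht$.*

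For the pairwise shocks of section 2.4, for instance, the optimal mean squared error for the coefficient of the triple is asymptotically $3/(n\log n)$.

## 4 PICKANDS FUNCTIONS NEAR INDEPENDENCE

Let $\mathcal P_\Delta$ consist of the laws in $\mathcal P$ with $\sup(1-A)\le\Delta$. Integrals in this section are with respect to the uniform law on the simplex.

THEOREM 4.1. *For $n\ge2$ and $0\le\Delta\le1$,*

$$
\sup_{P\in\mathcal P_\Delta}\mathrm E\int(\hat A-A)^2\lesssim\frac1{n\log\{2+1/(\Delta+n^{-1/2})\}}.
$$

*If $(n\log n)^{-1/2}\le\Delta\le1/2$, then*

$$
\inf_{\tilde A}\sup_{P\in\mathcal P_\Delta}\mathrm E\int(\tilde A-A)^2\asymp\frac1{n\log(1/\Delta)},
$$

*whether or not the margins are known. The estimator $\hat A$ attains this order without knowledge of $\Delta$.*

Compare this with the bivariate projection estimators in [6]. At independence their root-$n$ limit is the projection of a non-zero centred Gaussian element $G$ onto the cone of non-positive convex functions ([6], Theorem 3.4 and Lemma 5.2). This limit is not almost surely zero. Otherwise $G$ and $-G$ would both lie in the polar cone, so that $G$ would be orthogonal to a dense subspace. The risk of those estimators is therefore at least of order $1/n$, and their efficiency relative to $\hat A$ tends to zero.

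## 5 CONFIDENCE INTERVALS AND TESTS

Fix $0<\alpha<1/2$. With $C_d$ as in Theorem 3.1, consider the interval

$$
\hat\chi_J\pm\{C_d/(\alpha\hat{\mathcal I}_J)\}^{1/2}.\tag{5.1}
$$

THEOREM 5.1. (i) *For all $n\ge2$ and $P\in\mathcal P$, the interval (5.1) covers $\chi_J$ with probability at least $1-\alpha$. At each $P$, its expected length is $O(r_n(m_J))$. At each $P$ with $\chi_J<1$, every interval with this coverage property has expected length at least of order $r_n(m_J)$.*

(ii) *Consider testing $\chi_J=0$ against $\chi_J\ge\varepsilon_n$ within $\mathcal P$. If $\varepsilon_n\sqrt{n\log n}\to\infty$, the level-$\alpha$ test that rejects when (5.1) excludes zero has power tending to one uniformly. If $\varepsilon_n\sqrt{n\log n}\to0$, every level-$\alpha$ test has minimal power at most $\alpha+o(1)$.*

For two variables, $\chi=\chi_{\{1,2\}}$ vanishes only at independence, and the optimal power can be found exactly. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

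THEOREM 5.2. *Let $d=2$ and $h>0$. Every sequence of tests $\varphi_n$ of independence with asymptotic level $\alpha$ satisfies*

$$
\limsup_{n\to\infty}\ \inf\big\{\mathrm E_P\varphi_n:P\in\mathcal P,\ \chi(P)\ge h(n\log n)^{-1/2}\big\}\le\Phi(h/2-z_\alpha).
$$

*The rank test that rejects when $\check\chi>2z_\alpha(n\log n)^{-1/2}$ has asymptotic level $\alpha$ and attains the bound for every $h$.*

## A PROOFS

### A.1 Proofs for section 2

PROOF OF LEMMA 2.1. (i) Expand $\ell_I(y)^k$ by (2.2) into products $\pm R_{K_1}(y)\cdots R_{K_k}(y)$. The alternating sum over $I$ removes every product except those with $K_1\cup\dots\cup K_k=J$. At most $2^{dk}$ products remain. Put $K_i'=K_i\setminus\bigcup_{l<i}K_l$. Then $R_{K_i}(y)\le t\chi_{K'_i}$, and the non-empty $K_i'$ form a partition of $J$ with at most $k$ blocks.

(ii) Expand the exponential. The constant term cancels. Apply (i) to the other terms, using $t^k\le2^kt^{|\pi|}$ for $|\pi|\le k$.

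(iii) The upper bound follows from (ii) and (2.3). For the lower bound, fix a partition $\pi$ and label the storms independently and uniformly with its blocks. This gives $|\pi|$ independent Poisson processes of intensity $\Lambda/|\pi|$. The event in (2.3) occurs if, for each block $K$, some storm labelled $K$ has $z_j\le t$ for all $j\in K$. Hence

$$
q_J(t)\ge\prod_{K\in\pi}\big(1-e^{-t\chi_K/|\pi|}\big)\gtrsim t^{|\pi|}\prod_{K\in\pi}\chi_K.\qquad\square
$$

### A.2 Proofs for section 3

We drop the index $J$ where possible. For random variables, $\|\cdot\|_p$ is the $L^p$ norm, and constants may depend on $p$. The empirical measure of the main part is denoted by $\mathbb P$.

By Rényi's representation, $y_j(s)$ is a sum of $k=\lceil n_1(1-e^{-s})\rceil$ independent exponential variables with means $1/n_1,\dots,1/(n_1-k+1)$. These means are $O(1/n_1)$ and their sum is $s+O(1/n_1)$. Bernstein's inequality gives, for $s,\kappa\in(0,1]$,

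$$
\|y_j(s)-s\|_p\lesssim\sqrt{s/n_1}+1/n_1,\qquad P\{|y_j(s)-s|>\kappa s\}\lesssim e^{-c\kappa^2n_1s}.\tag{A.1}
$$

LEMMA A.1. *Let $n_1\le n/2$ and $n^{-1/2}\le t\le1$. Condition on a pilot for which $y=(y_j(tx_j))_j$ lies in $[0,2t]^d$. Then*

$$
\big\|\tilde R_J(x;t)-t^{-1}R_J(y)-t^{-1}\mathbb P\psi_y\big\|_2\lesssim1/n,
$$

*where $\psi_y$ is a centred function of $X$ satisfying*

$$
|\psi_y|\lesssim1,\qquad \mathrm E|\psi_y|\lesssim Q_J(t),\qquad \mathrm E\big(\psi_y-\mathbb 1\{X_j\le y_j,\ j\in J\}\big)^2\lesssim tQ_J(t).
$$

PROOF. The mean of $\hat S_I$ is $S_I=e^{-\ell_I(y)}\ge e^{-2d}$. The truncated logarithm in (2.6) thus differs from $\log S_I+\hat S_I/S_I-1$ by $O((\hat S_I-S_I)^2)$. Since $1-S_I\lesssim t$, the binomial fourth moment shows that this error has $L^2$ norm $O(t/n)$. The expansion follows with

$$
\psi_y(X)=\sum_{I\subset J}(-1)^{|I|}e^{\ell_I(y)}\,\mathbb 1\{X_j>y_j,\ j\in I\},
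$$

which is bounded and centred.

On the event $\{j\in J:X_j\le y_j\}=B$, only the sets $I\subset J\setminus B$ contribute. There $|\psi_y|\lesssim Q_{J\setminus B}(2t)$ by Lemma 2.1(ii), and $\psi_y=1$ if $B=J$. This event has probability at most $q_B(2t)\lesssim Q_B(2t)$. The two moment bounds now follow from

$$
Q_BQ_{J\setminus B}\le Q_J,\qquad Q_J(2t)\le2^dQ_J(t),\qquad Q_{J\setminus B}(2t)\lesssim t\quad(B\ne J).\qquad\square
$$

PROOF OF THEOREM 3.1. Put

$$
v_t=\frac{1+nQ(t)}{n^2t^2},\qquad W=\sum_{t\in\mathcal T_n}v_t^{-1}.
$$

The interval $(t/2,t]$ contributes an amount of order $v_t^{-1}$ to $\mathcal I_{n,J}$. The interval $(0,n^{-1/2}]$ contributes at most $n\lesssim v_1^{-1}$. Hence $W\asymp\mathcal I_{n,J}$.

Let $\Omega$ be the event that $t/2\le y_j(t)\le2t$ for all $j$ and all $t\in\mathcal T_n$. By (A.1), $P(\Omega^c)\lesssim e^{-c\sqrt n}$. All estimation errors are bounded and $n\lesssim\hat{\mathcal I}_J\le2n^2$, so $\Omega^c$ can be ignored. Moments below are taken on $\Omega$.

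*The weights.* On $\Omega$, the count $N_J(t)$ lies between two binomial variables with means $n_1q(t/2)$ and $n_1q(2t)$, both of order $nQ(t)$. Therefore

$$
\rho_t=v_t\omega(t)=\frac{1+nQ(t)}{1+N_J(t)}
$$

and its inverse have bounded moments of every order. The ratio $\hat{\mathcal I}/W$ is a convex combination of the $\rho_t$ with deterministic weights. By Jensen's inequality, it too has bounded moments of every positive and negative order.

*The linear term.* Fix $x$ and condition on the pilot. By Lemma A.1, the covariance of the functions $\psi$ at levels $s\le t$ is at most a constant times $Q(s)$ in absolute value. As $Q(t)/t$ is non-decreasing, $Q(s)\le\{Q(s)Q(t)s/t\}^{1/2}$. The matrix with entries $\min(s/t,t/s)^{1/2}$, $s,t\in\mathcal T_n$, has bounded row sums. Consequently,

$$
\operatorname{Var}\Big(\sum_t\omega(t)t^{-1}\mathbb P\psi_{y(tx)}\ \Big|\ \text{pilot}\Big)\lesssim\sum_t\omega(t)^2v_t=\sum_t\rho_t^2/v_t.
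$$

*The thresholds.* Put $e_t=|R_J(y(tx))-R_J(tx)|/t$. On $[0,2t]^d$, as a function of its $j$-th argument $u$, the function $R_J$ is concave, non-decreasing, zero at $u=0$, and at most $\min(u,2t\chi)$. Moving that argument from $s=tx_j>0$ to $y_j(s)$ thus changes $R_J$ by at most $|y_j(s)-s|\min(1,2t\chi/s)$. Changing one argument at a time and using (A.1), we obtain

$$
\|e_t\|_p\lesssim b_t:=\frac{\sqrt{1+n\chi t}}{nt}.
$$

We claim that

$$
\sum_tb_t/v_t\lesssim\sqrt W.\tag{A.2}
$$

Write $\alpha_t=1+n\chi t$ and $\beta_t=n\{Q(t)-\chi t\}$, so that $b_t/v_t=nt\sqrt{\alpha_t}/(\alpha_t+\beta_t)$. We have $\alpha_{2t}\le2\alpha_t$ and $\beta_{2t}\ge4\beta_t$. The levels with $\beta_t\le\alpha_t$ are therefore the smallest ones. On them, the terms are bounded by $nt/\sqrt{\alpha_t}$, which grows by a factor of at least $\sqrt2$ per level and is at most $\sqrt{2W}$. On the remaining levels, the terms are bounded by $(W\alpha_t/\beta_t)^{1/2}$, where $\alpha_t/\beta_t<1$ is at least halved per level. This proves (A.2).

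*Conclusion.* Truncation to $[0,1]$ does not increase the error. Hence

$$
\hat{\mathcal I}\,\mathrm E\big[\{\tilde R_J(x)-R_J(x)\}^2\mid\text{pilot}\big]\lesssim\frac W{\hat{\mathcal I}}\bigg\{\frac1W\sum_t\frac{\rho_t^2}{v_t}+\frac1W\Big(\sum_t\frac{\rho_te_t}{v_t}\Big)^2\bigg\}+\frac{\hat{\mathcal I}}{n^2}.
$$

By (A.2) and the inequalities of Minkowski and Hölder, the right-hand side has bounded moments of every order, uniformly in $x$. The same is then true of $\mathrm E[Z\mid\text{pilot}]$, where

$$
Z=\sum_{|K|\ge2}\hat{\mathcal I}_K\|\tilde R_K-R_K\|^2.
$$

Projections are non-expansive, so $\hat{\mathcal I}_J\|\hat R_J-R_J\|^2\le Z$. This gives the second assertion. The first follows by applying the Cauchy–Schwarz inequality to $(W/\hat{\mathcal I}_J)\,\mathrm E[Z\mid\text{pilot}]$. The third follows from the moment bound on $W/\hat{\mathcal I}_J$.

For the grid version, write each point of the simplex as an average of grid points at distance $O(1/n)$, and spread $\mu$ accordingly. This preserves the moment constraints and changes each $R_K$ by $O(1/n)$. Since $\hat{\mathcal I}_K\le2n^2$, the triangle inequality gives $\hat{\mathcal I}_J\|\hat R_J-R_J\|^2\lesssim Z+1$, which suffices. $\square$

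In the rest of this subsection, constants may also depend on $P$ and on the bound for $n\mathsf H^2(P_n,P)$. We put $t_n=n^{-1/m}$.

LEMMA A.2. *Let $(P_n)$ be a local sequence and $K\ne\emptyset$. Then $\chi_K(P_n)\to\chi_K(P)$ and $\chi_K(P_n)=O(n^{-1+1/m_K})$, where $m_K$ refers to $P$.*

PROOF. The total variation distance between $P_n$ and $P$ is $O(n^{-1/2})$. Thus the margins $F_{n,j}$ and $F_j$ differ uniformly by $O(n^{-1/2})$, and the copulas converge. This proves the first claim.

The second claim is trivial if $m_K=1$. Otherwise, let $t=n^{-1/m_K}\ge n^{-1/2}$. The event $B=\{F_{n,j}(\xi_j)\ge e^{-t},\ j\in K\}$ satisfies $P_n(B)\gtrsim t\chi_K(P_n)$ by Lemma 2.1. For large $n$ it is contained in $\{F_j(\xi_j)\ge e^{-Ct},\ j\in K\}$, so $P(B)=O(1/n)$. Finally, $\sqrt{P_n(B)}\le\sqrt{P(B)}+\mathsf H(P_n,P)=O(n^{-1/2})$. $\square$

PROOF OF THEOREM 3.3. We perturb the law of $X$ and then return to the scale of the data by $\xi_j=F_j^{-1}(e^{-X_j})$. The quantile functions are strictly increasing, so this preserves continuity of the margins and the extreme-value property.

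Put

$$
T=\max_{j\in J}X_j,\qquad s(X)=\frac{T^{1-m}}{ma}\mathbb 1\{T\le1\},\qquad \mathrm d\tilde P_\varepsilon=\frac{1+\varepsilon s}{1+\varepsilon\mathrm Es}\,\mathrm dP.
$$

By (2.5), $\mathrm Es<\infty$. We approximate $\tilde P_{hr_n}$ by laws in the model and then find the limit of the experiments $(\tilde P_{hr_n}^{\otimes n})$.

*Step 1: gluing storms.* For a storm $z$, write $|z|=\min_jz_j$. Let $N_t$ be the number of storms with $|z|\le t$, a Poisson variable of mean $t\ell(\mathbf 1)$. For a tuple $\mathbf z$ of storms, put

$$
\tau(\mathbf z)=\max_{j\in J}\min_{z\in\mathbf z}z_j.
$$

By the definition of $m$, almost every tuple of fewer than $m$ storms has $\tau=\infty$. Hence, in almost every $m$-tuple with $\tau<\infty$, each storm is the only finite one in some coordinate of $J$. In particular, each has $|z|\le\tau$.

Let $M=\Lambda^{\otimes m}/m!$. By homogeneity, $M\{\tau\le t\}$ is a finite multiple of $t^m$. Since

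$$
q(t)=e^{-t\ell(\mathbf 1)}M\{\tau\le t\}+O\big(P(N_t>m)\big),
$$

it equals $at^m$.

Fix $\eta\in(0,1)$, and call an $m$-tuple *balanced* if $\tau<\infty$ and $|z|\ge\eta\tau$ for all its storms. Then $M\{\tau\le t,\text{ balanced}\}=a_\eta t^m$, where $a_\eta\uparrow a$ as $\eta\downarrow0$. Take $\eta$ so small that $a_\eta\ge a/2$. Define

$$
g(\mathbf z)=\frac{\tau^{1-m}}{ma_\eta}\mathbb 1\{\mathbf z\text{ balanced}\},
$$

and let $\Lambda'$ be the image of $gM$ under the componentwise minimum. This measure is homogeneous of degree one. From $(gM)\{\tau\le t\}=t$ we get

$$
\Lambda'\{z_j\le t,\ j\in J\}=t,\qquad \Lambda'\{|z|\le t\}\le t/\eta.
$$

Let $P^\eta_\varepsilon$ be the law of the minimum of a Poisson process with intensity $\Lambda+\varepsilon\Lambda'$. Its margins are exponential with rates in $[1,1+\varepsilon/\eta]$, and after rescaling them it has the form (2.1). Since $\chi_J(P)=0$,

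$$
\frac{\varepsilon}{1+\varepsilon/\eta}\le\chi_J(P_\varepsilon^\eta)\le\varepsilon.\tag{A.3}
$$

*Step 2: first-order expansion.* Given $X\sim P$, the number of added storms that would alter $X$ is Poisson with mean $\varepsilon\lambda(X)$, where

$$
\lambda(x)=\Lambda'\{z:z_j<x_j\text{ for some }j\}\le\max_jx_j/\eta.
$$

Thus, uniformly over measurable $|f|\le1$,

$$
\int f\,\mathrm dP^\eta_\varepsilon=\mathrm E[\{1-\varepsilon\lambda(X)\}f(X)]+\varepsilon\,\mathrm E\int f(X\wedge z)\mathbb 1\{X\wedge z\ne X\}\,\Lambda'(\mathrm dz)+O_\eta(\varepsilon^2).
$$

We use the multivariate Mecke equation ([11], Theorem 4.4). For the storm process $\mathcal Z$ and non-negative symmetric $\phi$, it reads

$$
\mathrm E\sum_{\mathbf z}\phi(\mathbf z,\mathcal Z)=\int\mathrm E\,\phi(\mathbf z,\mathcal Z\cup\mathbf z)\,M(\mathrm d\mathbf z),
$$

the sum being over the $m$-element subsets of $\mathcal Z$. It turns the middle term into $\varepsilon\mathrm E[f(X)U]$, where

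$$
U=\sum_{\mathbf z}g(\mathbf z)\,\mathbb 1\{\text{deleting }\mathbf z\text{ from }\mathcal Z\text{ changes }X\}.
$$

Up to an error $O_\eta(\varepsilon^2)$ in total variation, the signed measure $P^\eta_\varepsilon-\tilde P_\varepsilon$ therefore has $P$-density $\varepsilon\mathrm E[D\mid X]$, where

$$
D=U-s-\lambda(X)+\mathrm Es.
$$

If $\varepsilon\mathrm Es\le1$, the density of $\tilde P_\varepsilon$ is at least $1/2$. Now $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}$, and conditional expectation contracts $L^1$ and $L^2$. Hence, for any decomposition $D=D'+D''$,

$$
\mathsf H^2(P^\eta_\varepsilon,\tilde P_\varepsilon)\lesssim\varepsilon\|D'\|_1+\varepsilon^2\|D''\|_2^2+O_\eta(\varepsilon^2).\tag{A.4}
$$

*Step 3: bounding $D$.* For $t\in2^{\mathbb Z}$, let $U_t$ be the part of $U$ with $\tau\in(t/2,t]$, and let $s_t=s\,\mathbb 1\{t/2<T\le t\}$. Constants are free of $\eta$ unless indicated.

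Let $t>1$. Then $s_t=0$. A tuple contributing to $U_t$ contains a storm that realizes a coordinate of $X$, so

$$
U_t\lesssim N_t^m\,\mathbb 1\{\max_jX_j>\eta t/2\}.
$$

The $L^2$ norms of these terms, together with that of $\lambda(X)-\mathrm Es$, have sum $O_\eta(1)$.

Let $t\le1$. Both $U_t$ and $s_t$ vanish if $N_t<m$. Write $U_t-s_t=V_t+V_t'$, with $V_t$ supported on $\{N_t=m\}$ and $V_t'$ on $\{N_t>m\}$. If $N_t=m$ and $\mathbf z$ consists of these $m$ storms, then $T\le t$ exactly when $\tau(\mathbf z)\le t$. In that case $T=\tau(\mathbf z)$, and deleting $\mathbf z$ changes $X$. Thus

$$
V_t=\mathbb 1\{N_t=m,\ t/2<T\le t\}\,\frac{T^{1-m}}m\Big(\frac{\mathbb 1\{\mathbf z\text{ balanced}\}}{a_\eta}-\frac1a\Big).
$$

Also $|V_t'|\lesssim t^{1-m}N_t^m\mathbb 1\{N_t>m\}$. For $p=1,2$ we obtain

$$
\mathrm E|V_t|^p\lesssim(a-a_\eta)\,t^{m+p(1-m)},\qquad \mathrm E|V_t'|^p\lesssim t^{m+1+p(1-m)}.
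$$

Take $D'=\sum_{t\le t_n}(V_t+V_t')$ and $D''=D-D'$. The $V_t$ have disjoint supports, so

$$
\|D'\|_1\lesssim(a-a_\eta)t_n+t_n^2,
$$

$$
\|D''\|_2^2\lesssim(a-a_\eta)\sum_{t_n<t\le1}t^{2-m}+\Big(\sum_{t_n<t\le1}t^{(3-m)/2}\Big)^2+O_\eta(1).
$$

Both $nr_nt_n$ and $nr_n^2\sum t^{2-m}$ are bounded, and $nr_n^2\to0$. Further, $nr_n^2(\sum t^{(3-m)/2})^2$ is $O(1/\log n)$ if $m=2$ and $O(t_n\log^2n)$ if $m\ge3$. By (A.4),

$$
n\mathsf H^2(P^\eta_{hr_n},\tilde P_{hr_n})\lesssim(h+h^2)\{a-a_\eta+o_\eta(1)\},
$$

where the $o_\eta(1)$ term does not depend on $h$.

Choose $\eta_n\downarrow0$ so slowly that the expression in braces and $r_n/\eta_n$ both tend to zero. Set $P_{n,h}=P^{\eta_n}_{hr_n}$. By (A.3), $\chi_J(P_{n,h})/r_n\to h$. Moreover, the total variation distance between $P_{n,h}^{\otimes n}$ and $\tilde P_{hr_n}^{\otimes n}$ tends to zero. Splitting $s=\sum_ts_t$ at $t_n$ in the same way gives $n\mathsf H^2(\tilde P_{hr_n},P)\lesssim h+h^2$. The Hellinger bound of the theorem follows.

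*Step 4: the limit.* With $\varepsilon=hr_n$ and $s_i=s(X_i)$, the log-likelihood ratio of $\tilde P_\varepsilon^{\otimes n}$ to $P^{\otimes n}$ is

$$
\sum_{i=1}^n\{\log(1+\varepsilon s_i)-\varepsilon\mathrm Es\}+o(1).\tag{A.5}
$$

Let $m=2$. Put $u_n=n^{-1/2}(\log n)^{-1/4}$ and $\bar s=s\,\mathbb 1\{T>u_n\}$. By (2.5),

$$
nP(T\le u_n)\to0,\qquad nr_n\mathrm E(s-\bar s)\to0,\qquad r_n\sup\bar s\to0,\qquad nr_n^2\,\mathrm E\bar s^2\to\frac1{4a}.
$$

A Taylor expansion shows that (A.5) equals $hZ_n-h^2/(8a)+o_P(1)$, where $Z_n=r_n\sum_i(\bar s_i-\mathrm E\bar s)$. By Lindeberg's theorem, $Z_n\rightsquigarrow N(0,1/(4a))$. The limit is the log-likelihood ratio process of $\mathcal E_{2,a}$.

Let $m\ge3$. Then $\varepsilon s_i=h(T_i/t_n)^{1-m}/(ma)$ for $T_i\le1$, and the points $T_i/t_n$ converge to a Poisson process $\{\theta_k\}$ with mean function $at^m$. Fix $b>0$ and split $s$ according to whether $T\le bt_n$. The first part of (A.5) converges, jointly in $h$, to

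$$
\sum_{\theta_k\le b}\log\Big(1+\frac{h}{ma\,\theta_k^{m-1}}\Big)-hb,
$$

the log-likelihood ratio of $\mathcal E_{m,a}$ restricted to $[0,b]$. The second part has mean and variance $O(n\varepsilon^2\mathrm E[s^2;T>bt_n])=O(b^{2-m})$. Letting $b\to\infty$ gives convergence to the log-likelihood ratio process of $\mathcal E_{m,a}$. The laws in this experiment are mutually absolutely continuous, because the intensities are positive and

$$
\int_0^\infty\big(\sqrt{mat^{m-1}+h}-\sqrt{mat^{m-1}}\big)^2\mathrm dt<\infty.
$$

In both cases, convergence under $h=0$ implies convergence of the experiments by Le Cam's first and third lemmas. $\square$

PROOF OF THEOREM 3.2. *Upper bound.* By Theorem 3.1, it suffices to show that $\mathcal I_{n,J}(P_n)\gtrsim r_n^{-2}$ along every local sequence. For $m\le2$ this follows from (3.1) and Lemma A.2. For $m\ge3$, Lemma A.2 and (2.4) give, for non-empty $K\subset J$,

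$$
t_n\chi_K(P_n)=O(t_n^{m_K}),\quad\text{with $o$ in place of $O$ if }1<m_K<m.\tag{A.6}
$$

By (2.4) again, $Q_J(t_n)=O(t_n^m)=O(1/n)$ under $P_n$. Integration over $[0,t_n]$ gives $\mathcal I_{n,J}(P_n)\gtrsim n^2t_n^2=r_n^{-2}$.

*Lower bound.* If $n\mathsf H^2(P_n,P)$ is bounded, the total variation distance between the product laws stays away from one. By Le Cam's two-point bound, it is enough to prove the last assertion of the theorem. For $m\ge2$, take $P_{n,h}$ from Theorem 3.3 with a small $h>0$.

Let $m=1$, so that $0<\chi<1$. Put $u(w)=\min_{j\in J}w_j$ and $\bar u=\max(u,\eta)$. For $j\in J$ we have $\int w_j\,\mathrm d\mu>\int u\,\mathrm d\mu$. By monotone convergence, we can therefore fix $\eta\in(0,1)$ such that

$$
c_j=\int w_j\log(w_j/\bar u)\,\mathrm d\mu>0\qquad\text{for all }j\in J.
$$

In the definition of the storms, replace $w_j$ by $w_j(w_j/\bar u)^\varepsilon$ for all $j$, where $0<\varepsilon\le1$. The resulting minimum $X^{(\varepsilon)}$ has exponential margins, with rates $1+c_j\varepsilon+o(\varepsilon)$ for $j\in J$. After rescaling the margins it has the form (2.1). Since $\int u(u/\bar u)^\varepsilon\,\mathrm d\mu\le\chi$, its tail dependence coefficient is at most $\chi-c\varepsilon$ for small $\varepsilon$, with $c>0$.

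Let $P_\varepsilon$ be the law of the componentwise power $(X^{(\varepsilon)})^{1/(1+\varepsilon)}$, which has the same copula. A change of variables shows that $P_\varepsilon$ is the law of the minimum of the vectors $\gamma/w$ over a Poisson process with intensity

$$
f_\varepsilon\,\mathrm d\gamma\,\mathrm d\mu,\qquad f_\varepsilon=(1+\varepsilon)(\gamma/\bar u)^\varepsilon.
$$

View $\gamma$ as time. Since $w_j\le1$, the variable $\zeta=\max_jX_j$ is a stopping time, and $X$ is determined by the process up to time $\zeta$. The likelihood formula for marked Poisson processes ([2], chapter VIII) bounds the Kullback–Leibler divergence by

$$
\mathrm{KL}(P,P_\varepsilon)\le\mathrm E\int_0^\zeta\!\!\int(f_\varepsilon-1-\log f_\varepsilon)\,\mathrm d\mu\,\mathrm d\gamma\lesssim\varepsilon^2\,\mathrm E\int_0^\zeta(1+|\log\gamma|)^2(1+\gamma)\,\mathrm d\gamma.
$$

The last expectation is finite because $\zeta$ has exponential tails. As $\mathsf H^2\le\mathrm{KL}$, a small multiple of $n^{-1/2}$ serves for $\varepsilon$. $\square$

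PROOF OF THEOREM 3.4. (i) We first derive an expansion that is valid for every law in $\mathcal P$. Let $\kappa=1/\log n$, and let $\Omega$ be the event that $|y_j(t)/t-1|\le\kappa$ for all $j$ and all $t\in[n^{-1/2},1]$. Apply (A.1) on a geometric grid of ratio $1+\kappa/3$ and use monotonicity. This shows that $P(\Omega^c)$ decays faster than any power of $n$. Since $|\check\chi|\lesssim\sqrt n$, we may condition on a pilot in $\Omega$.

Write $y(t)=(y_j(t))_j$. Monotonicity and homogeneity give $|R_J(y(t))/t-\chi|\le\kappa\chi$. Put

$$
B_t=\{X_j\le y_j(t),\ j\in J\},\qquad g_n=\int_{n^{-1/2}}^1\mathbb 1_{B_t}\,t^{-2}\,\mathrm dt.
$$

We have $\int_{n^{-1/2}}^1\{tQ(t)\}^{1/2}t^{-2}\,\mathrm dt\lesssim1+\sqrt\chi\log n$. Lemma A.1 and Minkowski's inequality therefore yield

$$
\Big\|\check\chi-\chi-\frac2{\log n}(\mathbb Pg_n-\mathrm Eg_n)\Big\|_2\lesssim\frac\chi{\log n}+\sqrt{\frac\chi n}+\frac1{\sqrt n\log n}.\tag{A.7}
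$$

By (2.3), $q(t)=\chi t+a't^2+O(t^3)$ on $[0,2]$, uniformly over $\mathcal P$, where $a'=\frac12\sum_{I\subset J}(-1)^{|I|}\ell_I(\mathbf 1)^2$. The events $B_t$ are nested, and their probabilities lie between $q((1-\kappa)t)$ and $q((1+\kappa)t)$. Hence $0\le g_n\le\sqrt n$, $\mathrm Eg_n\lesssim1+\chi\log n$, and

$$
\mathrm Eg_n^2=2\int_{n^{-1/2}}^1P(B_t)\,t^{-2}(t^{-1}-1)\,\mathrm dt=a'\log n+O(1+\chi\sqrt n).\tag{A.8}
$$

Along a local sequence, Lemma A.2 gives

$$
a'(P_n)\to a,\qquad\chi_J(P_n)=O(n^{-1/2}).\tag{A.9}
$$

Under (A.9), the right-hand side of (A.7) is $o(r_n)$ and $\operatorname{Var}g_n\sim a\log n$, uniformly over pilots in $\Omega$. The main part has size $n(1-o(1))$. Lindeberg's condition holds because $\sup g_n=o(\sqrt{n\log n})$. This proves the normal limit and the convergence of second moments.

It follows that $\limsup_nn\log n\,\mathcal R_n(P,L)\le4a$ for each $L$. Conversely, the asymptotic minimax theorem ([12], chapter 7) says that the minimax risk of a limit experiment bounds from below the asymptotic minimax risk, taken over increasing finite sets of parameters. By Theorem 3.3, any finite set of laws $P_{n,h}$ eventually lies in $\mathcal B_n(P,L)$ if $L$ is large. The quadratic minimax risk for $N(h,4a)$, $h\ge0$, is $4a$. This gives the lower bound.

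(ii) Under $P_n$, write $q(t)=\sum_{k\ge1}c_{n,k}t^k$, and consider $nq(t_nt)$ for fixed $t$. The first term tends to $ht$, because $c_{n,1}=\chi_J(P_n)$ and $nt_n=1/r_n$. The $m$-th term tends to $at^m$ by Lemma A.2. The terms with $k>m$ have sum $O(t_n)$.

For $1<k<m$, Lemma 2.1(i) gives

$$
n|c_{n,k}|t_n^k\lesssim\max_{|\pi|\le k}\ t_n^{k-|\pi|-m}\prod_{K\in\pi}t_n\chi_K(P_n).
$$

By (A.6) and (2.4), a partition contributes $o(1)$ unless $|\pi|=k$, $\sum_Km_K=m$, and every $m_K$ is $1$ or $m$. These conditions force $k\in\{1,m\}$, so all these terms vanish in the limit.

Thus $nq(t_nt)\to at^m+ht$, and the points $T_i/t_n$, formed with the margins of $P_n$, have the stated Poisson limit. The marginal empirical distribution functions have uniform error $O_P(n^{-1/2})=o_P(t_n)$. Hence $\max_i|\hat T_i-(1-e^{-T_i})|=o_P(t_n)$, and the points $\hat T_i/t_n$ have the same limit. $\square$

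### A.3 Proofs for section 4

PROOF OF THEOREM 4.1. For a pair $\{i,j\}$, the coefficient $\chi_{\{i,j\}}$ is twice the value of $1-A$ at the midpoint of the corresponding edge of the simplex. Hence $\chi_J\le2\Delta$ on $\mathcal P_\Delta$ whenever $|J|\ge2$. The first claim follows from (2.2), Theorem 3.1 and (3.1). In the stated range of $\Delta$, the logarithm in that claim is of order $\log(1/\Delta)$.

For the lower bound, use Tawn's mixed model [18] with fixed margins:

$$
\ell_\theta(x)=\sum_jx_j-\theta\frac{x_1x_2}{\sigma},\qquad\sigma=x_1+x_2,\qquad\Delta/2\le\theta\le\Delta.
$$

These laws belong to $\mathcal P_\Delta$. The coordinates $3,\dots,d$ are independent of the first two and carry no information about $\theta$. The density of $(X_1,X_2)$ is

$$
e^{-\sigma+\theta x_1x_2/\sigma}\Big\{\Big(1-\frac{\theta x_1^2}{\sigma^2}\Big)\Big(1-\frac{\theta x_2^2}{\sigma^2}\Big)+\frac{2\theta x_1x_2}{\sigma^3}\Big\}.
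$$

It is at most $e^{-\sigma/2}(1+\theta/\sigma)$. The product inside the braces is at least $1/4$, so the score is $O(1+\sigma+\min(1/\sigma,1/\theta))$. Integration against $\sigma\,\mathrm d\sigma$ shows that the Fisher information is $O(\log(1/\Delta))$.

In the stated range, $\{n\log(1/\Delta)\}^{-1/2}\lesssim\Delta$. We can thus choose two values of $\theta$ at distance $c\{n\log(1/\Delta)\}^{-1/2}$. Their laws have $n\mathsf H^2=O(1)$, and the two-point bound completes the proof. $\square$

### A.4 Proofs for section 5

PROOF OF THEOREM 5.1. (i) Coverage follows from the second bound in Theorem 3.1 and Markov's inequality. The length bound follows from the third bound and Jensen's inequality.

For the converse, choose $L$ with $\sqrt L<1-2\alpha$ and take $P_n$ from Theorem 3.2. The product laws are within $\sqrt L$ in total variation. Under $P$, any interval with the coverage property therefore contains both $\chi_J(P)$ and $\chi_J(P_n)$ with probability at least $1-2\alpha-\sqrt L$.

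(ii) If (5.1) contains zero, then either the estimation error or the half-length is at least $\chi_J/2$. By Theorem 3.1, this has probability $O(1/(\alpha\chi_J^2\mathcal I_{n,J}))$. Distinguishing whether $\chi_J\ge n^{-1/4}$, we obtain from (3.1) that, on the alternative,

$$
\chi_J^2\,\mathcal I_{n,J}\gtrsim\min(\sqrt n,\ \varepsilon_n^2n\log n).
$$

This proves the first claim.

For the second, let $P$ split $J$ into two independent groups, each perfectly dependent, so that $m_J=2$. For every $h>0$, the laws $P_{n,h}$ of Theorem 3.3 eventually belong to the alternative. The power against them is at most $\alpha+\{C(h+h^2)\}^{1/2}+o(1)$. Let $h\downarrow0$. $\square$

PROOF OF THEOREM 5.2. At independence, $m=2$ and $a=1$. For $h'>h$, the laws $P_{n,h'}$ eventually belong to the alternative. By Theorem 3.3 and the Neyman–Pearson lemma, the limiting power against them is at most $\Phi(h'/2-z_\alpha)$. Let $h'\downarrow h$.

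The level of the rank test follows from Theorem 3.4(i). Consider any sequence of alternatives, with coefficients $\chi_n\ge hr_n$. After passing to a subsequence, either $\sqrt n\chi_n$ is bounded or it tends to infinity.

In the first case, (A.9) holds with $a=1$. This was the only property of the sequence used for the normal limit, so $(\check\chi-\chi_n)/r_n\rightsquigarrow N(0,4)$. The lower limit of the power is then at least $\Phi(h/2-z_\alpha)$.

In the second case, (A.7) and (A.8) give $\check\chi/\chi_n\to1$ in probability, and the power tends to one. $\square$
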